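# Noisy Choice Queries and Their Exact Worst-Case Cost in Noiseless Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Viappiani and Boutilier showed that the best choice query for a noiseless user is at least as valuable as the best query of the same size for a user with logistic noise. We show that this can fail for two queries, and determine by how much it can fail for any number. Suppose that better options are never less likely to be chosen. Then $n$ noisy queries of size $k$ can always be matched in expected utility using an expected number of noiseless comparisons at most
$$(k-1)\,(1+H_k+\dots+H_k^{\,n-1}),\qquad H_k=1+\tfrac12+\dots+\tfrac1k .$$
This bound is exactly optimal in the worst case, for every $k$, $n$ and logistic temperature, even with linear utilities over three attributes. When both users answer $n$ queries and $k$ is fixed, the largest ratio between their values of information is $\Theta(H_k^n/n)$. Finally, among response models that depend only on utility differences, an exponential advantage is possible precisely when the response probabilities are not determined by ranks.

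## 1 Introduction

A recommender system can learn a user's preferences by displaying a few options and asking which she likes best. Her answers may be noisy, and the noiseless user is the natural benchmark. Viappiani and Boutilier [1, 2] justify this benchmark for a single query. They show that an optimal recommendation set is an optimal noiseless query, and that no query of the same size is worth more under logistic noise:
$$EPU^*_{NL}(\theta)\ \ge\ EPU^*_{L}(\theta). \tag{1}$$
Here $EPU^*$ is the expected posterior utility of the best query under belief $\theta$. Later work bounds the one-step loss caused by noise [3, 4] and proves convergence of a particular myopic strategy [4].

Elicitation usually involves several queries, so we ask what remains of (1) over a longer horizon. There is reason for doubt. A noiseless answer depends only on the order of the utilities, while a logistic answer also depends on their differences. This effect is known in one-bit matrix completion [5], probabilistic voting [6, 7] and optimization with comparison oracles [8]. In those settings the goal depends on cardinal information that exact comparisons do not supply. Our goal is only to find a good option for one user, and her ranking suffices for that. Noise can help only by saving queries.

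We determine how many queries it can save. A policy with $n$ queries of size $k$ has at most $k^n$ possible recommendations, so $k^n-1$ noiseless comparisons always match it. We know of no earlier improvement on this bound for general utilities, and no earlier example showing that (1) fails over several steps. We prove that the correct base is the harmonic number $H_k$, with upper and lower bounds that agree exactly. For instance, ten logistic comparisons can be worth more than 113 noiseless ones, and are never worth more than 114.

The closest lower bound is due to Kane, Lovett, Moran and Zhang [9]. They construct halfspaces in three dimensions that induce the same ordering of a sample, which makes exact comparisons useless for classifying it. We use their idea of a common ordering, and also arrange the utility differences so that a noisy user reveals as much as any monotone response model allows.

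Section 2 gives the model. Section 3 presents the upper bound and Section 4 the matching lower bound. Section 5 treats equal numbers of queries, and Section 6 general response models. Proofs are in the appendix.

## 2 Background: Sequential Choice Queries

An *instance* consists of a finite set $X$ of options, integrable utilities $u(x;w)$, and a belief $\theta$ over the user's type $w$. We assume that distinct options have distinct utilities, discarding a null set of types if necessary. Let $x^*$ maximize prior expected utility, and let $EU^*$ be its value.

Given a *choice query* $S\subseteq X$, the user selects $x\in S$ with probability $P_R(S\leadsto x;w)$, where $R$ is the response model. Responses are independent given $w$. Three models are studied in [1]:

- **Noiseless (NL).** The best option is selected.
- **Constant noise (C).** The best option has probability $\alpha$, and each other option has probability $\beta\le\alpha$.
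- **Logistic (L).** The probability of $x$ is proportional to $e^{\gamma u(x;w)}$, where $\gamma>0$.

A model is *monotone* if, in every query, a better option is at least as likely to be selected as a worse one. All three models are monotone.

A *policy* asks finitely many queries, adaptively and possibly at random, and then recommends an option $Y$. Its expected value of information is
$$EVOI=E[u(Y;w)]-EU^*.$$
A *$(k,n)$-policy* asks at most $n$ queries, each of size at most $k$. We write $EVOI^*_R(k,n)$ for the best value of such a policy under $R$.

The *cost* of a noiseless query $S$ is $|S|-1$, the number of pairwise comparisons that would replace it. The cost of a run is the sum of the costs of its queries. Throughout, $k\ge2$, $n\ge1$, and
$$H=H_k,\qquad G_n=1+H+\dots+H^{n-1},\qquad G_0=0 .$$

## 3 Simulating a Noisy User

A noiseless user's answers do not tell us the logistic response probabilities. We can nevertheless follow several branches of a policy, chosen so that a correctly distributed noisy run lies among them.

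Consider first a pair. With probability $1/2$, ask the query and follow the answer. Otherwise skip it, follow both branches, and compare the two resulting recommendations. Either way we spend one comparison, and on average we follow $3/2$ branches. The better option is always followed. The worse is followed with probability $1/2$, which is as often as any monotone user selects it.

For larger sets we use the cycles of a uniformly random permutation of $S$. Call the best option in each cycle a *leader*.

**Lemma 1** *Let $S=\{x_1,\dots,x_m\}$ be listed from best to worst. The events "$x_r$ is a leader" are independent and have probabilities $1/r$. For every probability vector $p_1\ge\dots\ge p_m$, there is a randomized rule that always selects a leader and selects $x_r$ with overall probability $p_r$.*

The first assertion is the classical Chinese restaurant construction [10]. The second rests on the identity behind reservoir sampling [11].

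View a deterministic policy as a tree, with query $S_v$ at node $v$. The procedure Explore$(v)$ returns the recommendation at $v$ if $v$ is a leaf. Otherwise it does the following.

1. Draw a uniformly random permutation of $S_v$, and ask for the best option in each cycle.
2. For each leader, call Explore on the corresponding child of $v$.
3. Ask for the best of the options returned, and return it.

**Theorem 1** *Let $R$ be monotone, and let a $(k,n)$-policy recommend $Y$ under $R$. Let $Z$ be the result of Explore at its root with a noiseless user. For every type $w$:*

*(a) $Y$ and $Z$ can be coupled so that $u(Z;w)\ge u(Y;w)$ always;*

*(b) the expected cost is at most $(k-1)G_n$;*

*(c) a variant that also satisfies (a) asks, in expectation, at most $3H^{n-1}-2$ queries of size at most $k$.*

The simulation uses neither the belief nor the response model. For $n=1$, part (c) recovers (1).

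## 4 When Noise Helps

### 4.1 A Matching Lower Bound

A *spike instance* of height $A$ has a null type and $N$ other types $j$, with distinct favorite options $y_j$, such that:

1. the ranking of type $j$ is the ranking of the null type with $y_j$ moved to the top;
2. $u(y_j;j)\le A+1$, and all other utilities are at most $1$;
3. for some $j$, option $y_j$ has utility at least $A$ for type $j$ and at least $0$ for every type.

The null type has probability $1-\eta$ and each other type has probability $\eta/N$, where $0<\eta<1$. Put $a=A\eta/N$ and $\lambda=a/(1-\eta)$.

**Lemma 2** *Under condition 1, every noiseless policy satisfies*
$$\sum_j P(Y=y_j\mid j)\le 1+E[\text{cost}\mid\text{null}]. \tag{2}$$
*In a spike instance, $a\le EU^*\le a+1$, and a noiseless policy of expected cost $c$ has $EVOI\le\lambda c+1$.*

A logistic user can beat (2). Take options $0,1,2,3$. Suppose type $j$ strongly favors option $j$, strongly dislikes the later options, and is almost indifferent among the earlier ones. Apart from her favorite, she always prefers a smaller index. Ask $\{0,2\}$, and then $\{0,1\}$ or $\{2,3\}$ according to the answer.

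Types $0$, $1$ and $2$ reach their favorites with probability close to one. Type $3$ slightly prefers $0$ to $2$, but errs about half the time, and the error leads her to her favorite. The success probabilities thus sum to nearly $3.5$, while two noiseless comparisons achieve at most $3$. The example extends to all $k$ and $n$.

**Theorem 2** *For every $k$, $n$, $\gamma>0$ and $\varepsilon>0$, there are a number $\lambda>0$ and an instance with $k^n$ options, linear utility over three attributes and a finitely supported belief, such that*
$$EVOI^*_L(k,n)\ge\lambda\big((k-1)G_n-\varepsilon\big),$$
*while every noiseless policy of expected cost $c$, with queries of any size, has $EVOI\le\lambda(c+\varepsilon)$.*

Letting $\varepsilon\to0$ and using Theorem 1 gives our main result.

**Corollary 1** *For every $\gamma>0$, the least expected number of noiseless comparisons that suffices to attain $EVOI_L^*(k,n)$ in every instance is exactly $(k-1)G_n$. If we instead count noiseless queries of size at most $k$, the number lies between $G_n$ and $3H^{n-1}-2$.*

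The last two quantities are equal for $k=2$ and are always within a factor of three.

### 4.2 Gaussian Beliefs and Bounded Utilities

The exponential advantage does not require a discrete belief.

**Theorem 3** *For every $k$, $n$, $\gamma>0$ and $\varepsilon>0$, there are a number $\lambda>0$ and an instance whose utilities are affine functions of a standard Gaussian $w\in\mathbb R^2$, such that*
$$EVOI_L^*(k,n+1)\ge\lambda\big((k-1)G_n+1-\varepsilon\big),$$
*while every noiseless policy whose cost never exceeds $c$ has $EVOI\le\lambda(c+1+\varepsilon)$.*

Theorems 2 and 3 use rare types and utilities of very different magnitudes. With unrestricted utility functions, an exponential separation needs neither. Define the *loss* of a policy as $E[\max_x u(x;w)-u(Y;w)]$.

**Observation 1** *Fix $\gamma>0$. For every $N\ge2$ there is an instance with $N$ options, $N$ equally likely types and utilities in $[0,1]$ in which $O_\gamma(\log^2N)$ logistic comparisons give loss at most $1/N$, while every policy with at most $N/2-1$ noiseless comparisons has loss at least $1/8$.*

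## 5 Equal Numbers of Queries

We can also repair (1) by a multiplicative factor. Let $\Gamma(k,n)$ be the least number such that
$$EVOI^*_R(k,n)\le\Gamma(k,n)\,EVOI^*_{NL}(k,n)$$
for all instances and all monotone $R$.

**Theorem 4** *For all $k$ and $n$,*
$$\frac{G_n}{n}\ \le\ \Gamma(k,n)\ \le\ \min\Big\{2H^{n-1},\ \frac{56k^3H^{n+1}}{n}\Big\}.$$
*The lower bound holds already for logistic responses with any fixed $\gamma>0$.*

Thus $\Gamma=\Theta(H_k^n/n)$ for fixed $k$, and $\Gamma=\Theta((\log k)^{n-1})$ for fixed $n$. Even for two queries, (1) cannot be restored by a factor independent of $k$.

## 6 General Response Models

We now drop monotonicity. In a *difference model*, a query with sorted utilities $z=(z_1>\dots>z_m)$ yields the option of rank $r$ with probability $p_r(z)$, and adding a constant to all of $z$ has no effect. Define
$$\kappa_m=\sum_{r=1}^m\ \sup_{z_1>\dots>z_m}p_r(z),\qquad \kappa=\max_{m\le k}\kappa_m .$$
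The quantity $\kappa_m$ is the Shtarkov sum [12] of the response distributions compatible with one ranking. Its logarithm is their maximal leakage [13]. It is known to measure the multiplicative gain in guessing a secret, and part (b) below uses that interpretation.

**Theorem 5** *Let $R$ be a difference model and let $0<\varepsilon<1$.*

*(a) In every instance, some policy with at most $\lceil\kappa^n\ln(1/\varepsilon)\rceil\big(n\binom k2+1\big)$ noiseless comparisons has $EVOI\ge(1-\varepsilon)\,EVOI_R^*(k,n)$.*

*(b) There are an instance and a number $\lambda>0$ such that $EVOI_R^*(k,n)\ge\lambda(\kappa^n-1-\varepsilon)$, while every noiseless policy of expected cost $c$ has $EVOI\le\lambda(c+\varepsilon)$.*

For fixed $k$, the worst-case cost of recovering a fixed fraction $1-\varepsilon$ of the noisy value therefore has exponential growth rate exactly $\kappa$.

Since probabilities sum to one, $\kappa=1$ holds precisely when every $p_r$ is constant, that is, when responses depend only on ranks. This includes constant noise. Every other difference model admits an exponential advantage. For example, a user who answers logistically with probability $q>0$ and noiselessly otherwise has $\kappa=1+q(H_k-1)$.

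## 7 Conclusions

The superiority of noiseless over logistic responses proved in [1] is guaranteed for one query and for no longer horizon. Its exact replacement is that $n$ monotone responses to queries of size $k$ are worth at most $(k-1)G_n$ noiseless comparisons, and the logistic model is extremal. These are worst-case results for independent responses and non-myopic policies. It remains open how large the effect can be for well-conditioned Gaussian beliefs and attributes of comparable scale.

## References

[1] P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NIPS*, 2010.

[2] P. Viappiani and C. Boutilier. On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artificial Intelligence*, 286:103328, 2020.

[3] Z. J. Lin, R. Astudillo, P. I. Frazier and E. Bakshy. Preference exploration for efficient Bayesian optimization with multiple outcomes. *AISTATS*, 2022.

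[4] R. Astudillo, Z. J. Lin, E. Bakshy and P. I. Frazier. qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*, 2023.

[5] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3, 2014.

[6] M. Goyal and S. Sarmasarkar. Metric distortion under probabilistic voting. arXiv:2405.14223.

[7] H. Alipour and M. Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152.

[8] Q. Chen, K. Scheinberg and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941.

[9] D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[10] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: A Probabilistic Approach*. EMS, 2003.

[11] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11, 1985.

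[12] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[13] I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66, 2020.

[14] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

## Appendix: Proofs

By conditioning on its random choices, we may take the policy being simulated to be deterministic. We pad its tree with singleton queries, which need not be asked, so that every leaf has depth $n$.

For a fixed type, write $g(x)=\max\{u(x;w)-u(x^*;w),0\}$. A policy recommending $Y$ has $EVOI\le E\,g(Y)$. A policy recommending the better of $Z$ and $x^*$ has $EVOI=E\,g(Z)$.

**Proof of Lemma 1:** Build a permutation by inserting $x_1,\dots,x_m$ in order. Option $x_r$ either starts a new cycle or is inserted immediately after one of the $r-1$ earlier options. Make these choices uniformly and independently. Every permutation arises from exactly one sequence of choices, so the result is uniform. Option $x_r$ is a leader exactly when it starts a cycle, which proves the first assertion.

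For $r\le j$, the last leader among $x_1,\dots,x_j$ is $x_r$ with probability
$$\frac1r\prod_{i=r+1}^j\Big(1-\frac1i\Big)=\frac1j .$$
Set $p_{m+1}=0$ and independently draw $J$ with $P(J=j)=j(p_j-p_{j+1})$. These numbers are nonnegative and sum to one. Select the last leader among $x_1,\dots,x_J$. It is $x_r$ with probability $\sum_{j\ge r}(p_j-p_{j+1})=p_r$. ∎

**Proof of Theorem 1:** (a) Fix $w$ and draw the permutations at all nodes independently. At each node $v$, independently apply the rule of Lemma 1 with the probabilities $P_R(S_v\leadsto\cdot\,;w)$. Following the selected options from the root produces a path distributed as a run under $R$. Every selected option is a leader, so Explore visits the whole path. Since it returns the best recommendation among the leaves it visits, $u(Z;w)\ge u(Y;w)$.

(b) Suppose $|S_v|=m$ and the permutation has $\ell$ cycles. Step 1 costs $m-\ell$ and step 3 costs at most $\ell-1$. By Lemma 1, $E\ell=H_m\le H$. The largest expected cost $C_h$ of a call at height $h$ therefore satisfies
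$$C_0=0,\qquad C_h\le k-1+HC_{h-1}.$$
Hence $C_h\le(k-1)G_h$.

(c) Perform steps 1 and 2 at depths $0,\dots,n-2$. At each visited node of depth $n-1$, ask one query consisting of its children's recommendations. Then find the best of all these winners by pairwise comparisons. This considers every leaf that Explore would consider, so (a) still holds.

The expected number of visited nodes at depth $t$ is at most $H^t$. A random permutation has one fixed point on average, so step 1 needs at most $H-1$ queries on average. The expected total is at most
$$(H-1)G_{n-1}+H^{n-1}+(H^{n-1}-1)=3H^{n-1}-2 .\qquad∎$$

**Proof of Lemma 2:** Fix the policy's random choices and run it on the null type. If this run costs $c_0$, at most $c_0$ options are ever displayed and rejected.

Suppose $y_j$ is never rejected. Then each query of the run either omits $y_j$ or is won by it. Type $j$ therefore gives the same answers as the null type and receives the same recommendation. So type $j$ can receive $y_j$ only if $y_j$ is rejected or recommended in the null run. There are at most $c_0+1$ such types, and averaging proves (2).

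Conditions 2 and 3 give $a\le EU^*\le a+1$. If the expected cost is $c$, then $E[\text{cost}\mid\text{null}]\le c/(1-\eta)$. By condition 2 and (2),
$$E\,u(Y;w)\le1+a\Big(1+\frac c{1-\eta}\Big).$$
Subtracting $EU^*\ge a$ completes the proof. ∎

**Proof of Theorem 2:**

*The instance.* Let $N=k^n$, $0<\delta\le1/N$, $A>2/\delta$ and $\rho=A^{-2}$. Options $x$ and non-null types $j$ range over $\{0,\dots,N-1\}$. Put
$$Q_x(t)=A\,(2t\rho^{-x}-t^2\rho^{-2x})-\delta x,\qquad u(x;j)=Q_x(\rho^j),\qquad u(x;\text{null})=Q_x(0). \tag{3}$$
Utility is linear, with attributes $(2\rho^{-x},-\rho^{-2x},-x)$ and weights $(At,At^2,\delta)$.

With $\phi(z)=z(2-z)$, we have $u(x;j)=A\phi(\rho^{j-x})-\delta x$. There are three cases.

- If $x<j$, then $0<A\phi(\rho^{j-x})\le2/A<\delta$.
- If $x=j$, then $u(x;j)=A-\delta j\in[A-1,A]$.
- If $x>j$, then $\rho^{j-x}\ge A^2>2$. The term $A\phi(\rho^{j-x})$ is negative, decreases with $x$, and tends to $-\infty$ as $A\to\infty$.

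Thus type $j$ ranks option $j$ first and the others in order of increasing index. The null type ranks all options in that order. This is a spike instance with $y_j=j$, and option $0$ satisfies condition 3. By Lemma 2, a noiseless policy of expected cost $c$ has $EVOI\le\lambda c+1$.

*The logistic policy.* Maintain a block of consecutive options, initially all of them. Divide it into $k$ equal consecutive sub-blocks, display the first option of each, and move to the sub-block whose first option is selected. After $n$ queries, recommend the remaining option $Y$.

Let $s=\sum_jP(Y=j\mid j)$. We compute its limit as $A\to\infty$ and then $\delta\to0$. Suppose $j$ lies in the $r$th sub-block.

- If $j$ is the first option of that sub-block, it is displayed in this and every later query, and is selected with limiting probability one.
- Otherwise the first $r$ displayed options have utilities tending to zero, and the rest have utilities tending to $-\infty$. The correct sub-block is selected with limiting probability $1/r$.

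The limiting sum $s_h$ of success probabilities for a block of length $k^h$ therefore satisfies
$$s_0=1,\qquad s_h=\sum_{r=1}^k\Big(1+\frac{s_{h-1}-1}{r}\Big)=k+H(s_{h-1}-1).$$
It follows that
$$s_n=1+(k-1)G_n. \tag{4}$$

*The effect of errors.* Let $D_t$ be the utility of the best option in query $t$ minus that of the selected option. An option with deficit $z$ is selected with probability at most $e^{-\gamma z}$, and $ze^{-\gamma z}\le1/(e\gamma)$. Hence, for every type,
$$E\,D_t\le\Delta:=\frac{k-1}{e\gamma}. \tag{5}$$
This is a weak form of Theorem 3 of [1].

The first query contains option $0$, whose utility is nonnegative. Each later query contains the previous selection, and $Y$ is the last selection. Thus $u(Y;w)\ge-\sum_tD_t$ for every type. Also $u(Y;j)\ge A-1$ when $Y=j$. Together these give $E\,u(Y;w)\ge as-1-n\Delta$. Since $EU^*\le a+1$,
$$\frac{EVOI^*_L(k,n)}\lambda\ge(1-\eta)(s-1)-\frac{2+n\Delta}\lambda .$$
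Choose $\delta$ and $\eta$ sufficiently small, and then $A$ sufficiently large. Since $\lambda\to\infty$ with $A$, equation (4) makes the right side at least $(k-1)G_n-\varepsilon$. We also obtain $1\le\lambda\varepsilon$, which gives the noiseless bound. ∎

**Proof of Theorem 3:** We place the types of (3) on a distant circle.

*The instance.* Let
$$p(t)=\Big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\Big),\qquad p_j=p(\rho^j).$$
Each of $1/(1+t^2)$, $t/(1+t^2)$ and $t^2/(1+t^2)$ is affine in $p(t)$. So there are affine functions $f_x$ on $\mathbb R^2$ with $f_x(p(t))=Q_x(t)/(1+t^2)$.

The factors $1/(1+\rho^{2j})\in[1/2,1]$ change neither the rankings nor the limit (4). Fix $\delta$ and $A$ so that the success probabilities of the block search, with utilities $f_x(p_j)$, sum to $s\ge s_n-\varepsilon/2$. Subtract a common constant to make all $f_x$ negative on the disc of radius $3/2$ about the origin.

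Choose $b>0$ and neighborhoods $U_j$ of $p_j$ inside that disc such that, for $v\in U_j$, the values $f_x(v)$ are ranked as at $p_j$, and $p_i\cdot v\le1-b$ for all $i\ne j$. Fix $K>\max\{1,3/b\}$.

Let $\psi(\tau)=E(\xi-\tau)_+$ for a standard normal $\xi$, and define $\tau_j$ by $K^j\psi(\tau_j)=\psi(\tau)$. Since $\psi(\tau+1)/\psi(\tau)\to0$, we have $\tau\le\tau_j\le\tau+1$ for large $\tau$. The options are:

- a safe option of utility $0$;
- $N$ *signals*, of utility $f_x(w/\tau)$;
- $N$ *targets*, of utility $y_j(w)=\tau K^j(p_j\cdot w-\tau_j)/\psi(\tau)$.

Then $EU^*=0$ and $E(y_j)_+=\tau$. Take $\lambda=\tau$.

Under the probability measure with density $(y_j)_+/\tau$ relative to the belief, $w/\tau\to p_j$ in probability as $\tau\to\infty$. Indeed, the component of $w$ orthogonal to $p_j$ is standard normal. The overshoot $z=p_j\cdot w-\tau_j$ has density proportional to $ze^{-\tau_jz-z^2/2}$ on $z>0$.

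*Logistic responses.* Run the block search on the signals. If it ends at $J$, display target $J$ with the safe option, and recommend the selection. By (5), the value is at least
$$\sum_jE\big[(y_j)_+\,P(J=j\mid w)\big]-\Delta=\tau\,(s-o(1)),$$
because $P(J=j\mid w)$ is a fixed bounded continuous function of $w/\tau$.

*Noiseless responses.* Let $E_j=\{y_j>0,\ w/\tau\in U_j\}$. On $E_j$, for $i\ne j$ and large $\tau$,
$$-3K^i\le y_i(w)\,\psi(\tau)/\tau^2\le-bK^i .$$
Hence, for large $\tau$, the ranking is constant on $E_j$. It is target $j$, the safe option, signal $j$, the other signals by index, and the other targets by index.

Take as reference ranking the safe option, then the signals by index, then the targets by index. The ranking on $E_j$ differs from it only by promoting the two options of index $j$. Fix the policy's random choices, and stop it on any response sequence before its cost would exceed $c$. If neither option of index $j$ is rejected in the reference run, the run on $E_j$ is identical to it. As in Lemma 2, target $j$ is therefore recommended on $E_j$ for at most $c+1$ indices $j$. The expected utility is at most
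$$(c+1)\tau+\sum_jE\big[(y_j)_+;\ w/\tau\notin U_j\big]+E\max_x|f_x(w/\tau)|=\tau\,(c+1+o(1)).$$
The error term depends on neither the policy nor $c$. Taking $\tau$ large proves both bounds. ∎

**Proof of Observation 1:** For $x,j\in\{0,\dots,N-1\}$, let
$$u(x;j)=\tfrac12\mathbf 1[x=j]+\tfrac14\mathbf 1[x\le j]+\tfrac14(1-x/N).$$
Condition 1 holds, with the ranking of type $0$ as the null ranking. By (2), at most $N/2-1$ noiseless comparisons find the favorite with probability at most $1/2$. Every other option loses at least $1/4$, so the loss is at least $1/8$.

For $x\ge1$, the difference $u(0;j)-u(x;j)$ is at most $x/(4N)$ if $j\ge x$, and at least $x/(4N)+1/4$ if $j<x$. The logistic probabilities of selecting $0$ from $\{0,x\}$ in these two cases lie on opposite sides of a known interval. Its length is bounded below by a positive constant depending only on $\gamma$.

By Hoeffding's inequality, $O_\gamma(\log N)$ repetitions decide whether $j\ge x$ with error probability at most $N^{-2}$. Binary search then finds $j$ with probability at least $1-1/N$. ∎

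**Proof of Theorem 4:** A noiseless $(k,n)$-policy costs at most $(k-1)n$, so Theorem 2 gives the lower bound. For the upper bounds, fix a $(k,n)$-policy recommending $Y$ under a monotone $R$.

*Sampled steps.* At a node with $|S_v|=m$, draw a size $j\in\{1,\dots,m\}$ with probability $1/(jH_m)$. Draw a uniform $j$-subset of $S_v$, ask for its best option, and move to the corresponding child. The step is *free* if $j=1$, since no query is needed.

A given $j$-subset forms a cycle of a uniform permutation with probability $1/\big(j\binom mj\big)$. This is $H_m$ times its probability of being drawn. By Lemma 1, the step therefore follows the option of rank $r$ with probability $1/(rH_m)$. A monotone user selects that option with probability at most $1/r$. For fixed $w$, we obtain two facts.

(i) Sampled steps reach each node of depth $t$ with at least $H^{-t}$ times its probability under $R$.

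(ii) Given the node reached, the steps were free independently, each with probability $r/m\ge1/k$, where $r$ is the rank followed at that step.

*First bound.* Take $n-1$ sampled steps. Then display $x^*$ with a uniformly random set of $k-1$ of the recommendations below the current node, or all of them if there are fewer. Recommend the selection. The best of those recommendations is displayed with probability at least $1/2$. By (i), the value of information is at least $E\,g(Y)/(2H^{n-1})$.

*Second bound.* If $n<14k^3$, it follows from the first. Otherwise let $h$ be the largest integer with $14k^3H^h\le n$, so that $0\le h\le n$. Take $n-h$ sampled steps, reaching a node $v$. Run Explore$(v)$ using pairwise comparisons, and recommend the better of its result and $x^*$. If this would exceed $n$ queries in total, stop and recommend $x^*$.

Fix $w$ and condition on $v$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [14]. By (ii), with probability at least $1/2$ the number of queries left after the sampled steps is at least
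$$h+\lfloor(n-h)/k\rfloor\ge\lfloor n/k\rfloor\ge12k^2H^h+1. \tag{6}$$

Let $Y_v$ be the noisy recommendation coupled with the uninterrupted call Explore$(v)$ in Theorem 1. Condition on its path and on all random choices at the nodes of that path. A path node of height $i$ costs at most $k-1$ and makes at most $k-1$ calls off the path. These calls have height $i-1$, and their randomness is unaffected by the conditioning. The conditional expected cost is thus at most
$$\sum_{i=1}^h\big[k-1+(k-1)^2G_{i-1}\big]\le k^2\sum_{i=1}^hG_i\le6k^2H^h,$$
where we used $H\ge3/2$. By Markov's inequality, the cost is at most $12k^2H^h$ with conditional probability at least $1/2$.

Given $w$ and $v$, the call is independent of the sampled steps. By (6), the policy therefore finishes with probability at least $1/4$ given $Y_v$. It then gains at least $g(Y_v)$ over $x^*$, and otherwise it gains zero. Averaging with (i) gives
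$$EVOI^*_{NL}(k,n)\ge\frac{E\,g(Y)}{4H^{n-h}}\ge\frac{n\,E\,g(Y)}{56k^3H^{n+1}},$$
since $14k^3H^{h+1}>n$. ∎

**Proof of Theorem 5:** (a) Fix an optimal $(k,n)$-policy under $R$, recommending $Y$. Traverse its tree as follows. At a query of size $m$, sort the options with at most $\binom k2$ comparisons, and follow rank $r$ with probability $\sup_zp_r(z)/\kappa_m$. For every type, this reaches each leaf with at least $\kappa^{-n}$ times its probability under $R$.

Make $M=\lceil\kappa^n\ln(1/\varepsilon)\rceil$ independent traversals. Use $M$ further comparisons to find the best option $Z$ among their results and $x^*$. Fix $w$ and $t\ge0$, and put $q=P(g(Y)>t\mid w)$. Then
$$P(g(Z)>t\mid w)\ge1-(1-q\kappa^{-n})^M\ge1-\varepsilon^q\ge(1-\varepsilon)q,$$
where the last step uses concavity in $q$. Integrating over $t$ and $w$ proves (a).

(b) Choose $m\le k$ with $\kappa_m=\kappa$. Choose strictly decreasing vectors $z^1,\dots,z^m\in\mathbb R^m$ such that $\kappa'=\sum_rp_r(z^r)$ is close to $\kappa$. Let $B$ exceed the absolute values of all their coordinates.

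The non-null types are the words $j\in\{1,\dots,m\}^n$. For each word there is a target $y_j$. The targets have distinct base utilities in $(0,1)$, and type $j$ adds $A\ge1$ to the utility of $y_j$.

For each $t=1,\dots,n$ there is also a set $S_t$ of $m$ signals. Its $i$th member has utility $z^{j_t}_i-2Bt$ for type $j$, and $z^1_i-2Bt$ for the null type. All signals have negative utility, and all types rank them alike. This is therefore a spike instance, and Lemma 2 bounds the noiseless value by $\lambda c+1$.

Under $R$, ask $S_1,\dots,S_n$ and recommend the target indexed by the word of responses. Since $R$ depends only on differences,
$$\sum_jP(Y=y_j\mid j)=\sum_j\prod_{t=1}^np_{j_t}(z^{j_t})=(\kappa')^n .$$
Targets have positive utility and $EU^*\le a+1$, so
$$EVOI_R^*(k,n)\ge\lambda(1-\eta)\big((\kappa')^n-1\big)-1 .$$
Taking $\kappa'$ close enough to $\kappa$, then $\eta$ small, and then $A$ large gives both inequalities in (b). ∎
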